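\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{reduction}[theorem]{Reduction}
\newtheorem{definition}{Definition}[section]

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\title{Ordinal Semi-streaming Maximization\\ for $k$-Extendible Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
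The greedy algorithm finds a $k$-approximate maximum weight independent set of a $k$-extendible system knowing only the order of the weights. Its semi-streaming counterparts, including the $O(k\log k)$-approximation of Feldman and Haba (2019), need the numerical values. We ask whether the order suffices in a stream as well, and show that it does. We give a randomized single-pass $O(k\log k)$-approximation algorithm that only compares weights and uses $O(\rho)$ space, where $\rho$ is the rank of the system. Randomness is necessary: the best ratio of a deterministic comparison-based semi-streaming algorithm is $\Theta(k^2)$. Our main tool is a deterministic summary of size $O(\rho)$ that holds, for every threshold at once, an $O(k)$-approximate largest independent set among the elements above the threshold. The same summary gives an $O(k)$-approximation in linear space for unweighted streams whose elements expire in an arbitrary order.

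\medskip
\noindent\textbf{Keywords:} $k$-extendible systems, streaming, ordinal algorithms, greedy algorithms, expiration times
\end{abstract}

\section{Introduction}\label{sec:intro}

A basic task in combinatorial optimization is to choose a feasible set of maximum weight from a ground set $\cN$. For many constraints this task is handled well by the greedy algorithm, which scans the elements from heaviest to lightest and takes whatever fits. Jenkyns~\cite{J76} and Korte and Hausmann~\cite{KH78} proved that it is a $k$-approximation for $k$-set systems. These include the \emph{$k$-extendible} systems of Mestre~\cite{M06}, and through them matchings, $k$-set packing and the intersection of $k$ matroids. The greedy algorithm is also \emph{ordinal}: it uses the order of the weights and nothing else. It can therefore be applied when the elements come with priorities or rankings rather than numbers, and its output is good for every weight function consistent with the ranking.

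In the data stream model the elements arrive in an adversarial order and cannot be sorted. For this model, Crouch and Stubbs~\cite{CS14} obtained a semi-streaming $(1+\eps)k^2$-approximation. Feldman and Haba~\cite{FH19} improved the ratio to $O(k\log k)$ for $k$-extendible systems, using $O(\rho(\log k+\log\rho))$ space, where $\rho$ is the largest size of a feasible set. To our knowledge, this is still the best published ratio. Both algorithms round the weights to a geometric sequence, run an unweighted greedy algorithm on each \emph{level set} (the elements above a given weight), and merge the results.

Neither algorithm is ordinal, and the rounding is essential to them: it leaves only logarithmically many level sets that matter, and tells the algorithm which they are. If only comparisons are available, a large jump in weight may hide between any two consecutive elements. An ordinal algorithm must then do well on all $n=|\cN|$ level sets, in space that suffices for only a few greedy solutions. This raises the following question.
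\begin{quote}
\emph{Can a semi-streaming algorithm that only compares weights achieve an approximation ratio depending only on $k$? If so, how much is lost by not seeing the numbers?}
\end{quote}
For $k=1$ (matroids) nothing is lost, since one can repeatedly discard the lightest element of a circuit. We are not aware of an earlier treatment of the question for any $k\geq 2$. Our first theorem shows that the ratio of~\cite{FH19} can be matched by comparisons alone, in space proportional to that needed for one solution.

\begin{theorem}\label{thm:main}
The problem of finding a maximum weight independent set in a $k$-extendible system admits
\begin{enumerate}
\item a randomized ordinal algorithm with approximation ratio $36k\lceil\log_2(2k)\rceil$ in expectation, and
\item a deterministic ordinal algorithm with approximation ratio $9k^2$.
\end{enumerate}
Both algorithms make a single pass, run in polynomial time and use $O(\rho)$ space.
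\end{theorem}

The first algorithm makes one random choice, among $\lceil\log_2(2k)\rceil$ options, after the stream has ended. An algorithm that sees the weights can try all the options and keep the best. An ordinal algorithm has no such substitute for randomness, as our second theorem shows.

\begin{theorem}\label{thm:lower}
Let $k\geq 2$ and $n\geq k^2$. Consider a deterministic single-pass ordinal algorithm that never holds more than $n/k^2$ elements when run on $k$-extendible systems with $n$ elements and rank at most $k^2$. Its approximation ratio is at least $k^2-k+1$.
\end{theorem}

Hence the optimal ratio of deterministic ordinal semi-streaming algorithms is $\Theta(k^2)$, while either numerical weights or $O(\log\log k)$ random bits bring the ratio down to $O(k\log k)$.

Most of our work goes into the next theorem, from which Theorem~\ref{thm:main} follows. It says that the unweighted greedy algorithm can in effect be run on all $n$ level sets together, losing only constant factors in ratio and space compared to running it once.

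\begin{theorem}\label{thm:summary}
There is a deterministic polynomial time single-pass ordinal algorithm that uses $O(\rho)$ space and has the following guarantee on $k$-extendible systems. For every level set $E$, its memory contains an independent subset of $E$ whose size is at least a $1/(9k)$ fraction of the maximum. The algorithm does not need to know $k$, $\rho$ or $n$.
\end{theorem}

Theorem~\ref{thm:summary} is useful even when the weights are visible, because it treats thresholds exactly. For example, in the \emph{expiration streaming model} of Blank et al.~\cite{B25}, each element arrives with its own expiration time, and a query concerns the elements that are still active. These form a level set with respect to the expiration times, and rounding the times is not an option.

\begin{corollary}\label{cor:expire}
In the expiration streaming model, one can deterministically maintain a $9k$-approximate largest independent set of active elements of a $k$-extendible system in $O(1+\rho_t)$ space, where $\rho_t$ is the rank of the currently active elements. If the elements also have weights in $[1,W]$, one can maintain an $O(k\log(2k))$-approximate maximum weight independent set using $O(1+\log W)$ times as much space.
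\end{corollary}

\subsection{Additional Related Work}

The closest technique to ours is the smooth histogram of Braverman and Ostrovsky~\cite{BO07} for sliding windows. It starts a new copy of an algorithm at every arrival, and deletes the copies lying between two copies of similar value. Crouch, McGregor and Stubbs~\cite{CMS13} applied it to the greedy algorithm to get a $(3+\eps)$-approximation for matching, and Krauthgamer and Reitblat~\cite{KR22} extended it to subadditive functions. Sliding windows correspond to the case of Theorem~\ref{thm:summary} in which the weights arrive in increasing order, so that every new level set starts out empty. In general, a new level set already contains many elements that have passed, and Blank et al.~\cite{B25} remark that the framework seems inapplicable to general expirations. We keep the idea of deleting sandwiched copies, but arrange the copies in a tree and use a different deletion rule and analysis. Thresholds chosen after the stream were also studied for numerical aggregates by Tirthapura and Woodruff~\cite{TW12}, using a dyadic partition of a known range.

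Streaming algorithms for weighted matching and matroid intersection use numerical weights as well, either to form weight classes~\cite{ELMS11} or to add and subtract weights~\cite{CK15,PS17}. Haba et al.~\cite{HKFK20} extended the result of~\cite{FH19} to submodular objectives. Ratios of $O(k)$ are known for $k$-set systems when the stream is randomly ordered~\cite{BFLS26,A26}. For $k$-extendible systems, a ratio below $k$ is impossible in polynomial time~\cite{FHK17} and also in small space~\cite{FNSZ22}, so the first part of Theorem~\ref{thm:main} is within $O(\log k)$ of optimal. Outside streaming, ordinal algorithms have been studied for metric matching~\cite{AS16} and for secretary problems~\cite{STV18}.

\section{Preliminaries and Notation}\label{sec:prelim}

An \emph{independence system} $(\cN,\cI)$ consists of a finite ground set $\cN$ and a non-empty family $\cI\subseteq 2^{\cN}$ closed under taking subsets. Members of $\cI$ are called \emph{independent}. For $E\subseteq\cN$, we write $\rank(E)$ for the largest size of an independent subset of $E$, and we let $\rho=\rank(\cN)$. We abbreviate $S\cup\{u\}$ to $S+u$.

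\begin{definition}[\cite{M06}]
An independence system is \emph{$k$-extendible} if, whenever $S\subseteq T\in\cI$, $u\notin T$ and $S+u\in\cI$, some $Y\subseteq T\setminus S$ with $|Y|\leq k$ satisfies $(T\setminus Y)+u\in\cI$.
\end{definition}

Throughout, $(\cN,\cI)$ is $k$-extendible, $w\colon\cN\to\mathbb{R}_{\geq0}$ is a weight function, and $OPT$ is an independent set of maximum weight. The \emph{unweighted greedy algorithm} scans a list of elements and adds each to its solution if the solution stays independent. We use the following guarantee, obtained by applying the cited lemma to the restriction of the system to the scanned elements.

\begin{lemma}[{\cite[Lemma 4.3]{FH19}}]\label{lem:FH}
If $T$ is the output of the unweighted greedy algorithm and $A$ is an independent set of scanned elements, then $|A\setminus T|\leq k\cdot|T\setminus A|$. In particular, $|A|\leq k\cdot|T|$.
\end{lemma}

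The elements of $\cN$ arrive one at a time in an adversarial order. An \emph{ordinal} algorithm holds some of them in memory, including the one that is currently arriving. It may compare the weights of two held elements, and may ask an oracle whether a set of held elements is independent. An element that is dropped cannot be recovered, and the output must be an independent set of held elements. This is the element-store model of~\cite{HKMY20,FNSZ22}, with comparisons in place of values. Space is measured in words, each holding an element, a pointer or a counter, and \emph{semi-streaming} means $O(\rho\polylog n)$ space. Theorem~\ref{thm:lower} counts only the held elements, and allows unlimited time and auxiliary memory.

We write $u\prec v$ if $w(u)<w(v)$, or if $w(u)=w(v)$ and $u$ arrives after $v$. This is a total order, to which we add an artificial maximum $\infty$. The \emph{level set} of $v$ is $E_v=\{u\in\cN\mid u\succeq v\}$, and $E_\infty=\varnothing$.

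\begin{observation}\label{obs:levels}
Let $T$ be a random set such that $\bE|T\cap E|\geq\rank(E)/\beta$ for every set of the form $E=\{u\mid w(u)\geq x\}$. Then $\bE[w(T)]\geq w(OPT)/\beta$. Every set of this form is a level set.
\end{observation}
\begin{proof}
For every set $X$ we have $w(X)=\int_0^\infty|\{u\in X\mid w(u)\geq x\}|\,dx$. Apply this to $T$ and $OPT$, and use $|OPT\cap E|\leq\rank(E)$. Finally, a non-empty $E$ of the given form equals $E_v$ for its $\prec$-least element $v$.
\end{proof}

\begin{definition}
An \emph{$\alpha$-summary} is a list of pairs $(\tau_1,S_1),\dotsc,(\tau_m,S_m)$ with $\tau_1\prec\dotsb\prec\tau_m$, in which each $S_a$ is an independent subset of $E_{\tau_a}$, and for every $v\in\cN$ some index $a$ satisfies $\tau_a\succeq v$ and $\rank(E_v)\leq\alpha\cdot|S_a|$.
\end{definition}

\paragraph{Paper Organization:} Section~\ref{sec:reduction} reduces the weighted problem to the construction of a summary. Section~\ref{sec:algorithm} constructs a $9k$-summary in $O(\rho)$ space, which proves Theorems~\ref{thm:summary} and~\ref{thm:main}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Appendix~\ref{app:expire} derives Corollary~\ref{cor:expire}.

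\section{Reduction to Summaries}\label{sec:reduction}

In this section we show how to turn a summary into a single solution without looking at any weights. Let $\ell=\lceil\log_2(2k)\rceil$.

\begin{reduction}\label{red:summary}
Given an $\alpha$-summary and the independence oracle, one can compute a $k\alpha$-approximate solution deterministically, and a $4\ell\alpha$-approximate solution in expectation. Both take polynomial time and $O(\rho)$ additional space.
\end{reduction}

The deterministic procedure is the merging step of~\cite{CS14}: run the unweighted greedy algorithm on $S_m,S_{m-1},\dotsc,S_1$, in this order. The randomized procedure is Algorithm~\ref{alg:merge}. It follows the idea of Feldman and Haba~\cite{FH19} of merging only classes whose indices agree modulo roughly $\log_2k$. Their classes are defined by the weights of the elements, whereas ours are defined by the sizes of the sets.

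\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textbf{Merge by Size}$(S_1,\dotsc,S_m)$}\label{alg:merge}
\For{every integer $i\geq 0$ with $2^i\leq\max_a|S_a|$}{
Let $C_i$ consist of $2^i$ elements of the last set in the list whose size is at least $2^i$.\;}
Choose $j$ uniformly from $\{0,\dotsc,\ell-1\}$.\;
\Return{the output of the unweighted greedy algorithm on $C_j,C_{j+\ell},C_{j+2\ell},\dotsc$}
\end{algorithm}

\begin{lemma}\label{lem:merge}
Let $S_1,\dotsc,S_m$ be independent sets, and let $U_a=S_a\cup\dotsb\cup S_m$. For every $a$, the output $T$ of the deterministic procedure satisfies $|T\cap U_a|\geq|S_a|/k$, and the output $T$ of Algorithm~\ref{alg:merge} satisfies $\bE|T\cap U_a|\geq|S_a|/(4\ell)$.
\end{lemma}
\begin{proof}
Right after the deterministic procedure scans $S_a$, its solution is a subset of $U_a$, and has size at least $|S_a|/k$ by Lemma~\ref{lem:FH}.

For Algorithm~\ref{alg:merge}, assume $S_a\neq\varnothing$ and choose $i$ with $2^i\leq|S_a|<2^{i+1}$. Then $C_0,\dotsc,C_i\subseteq U_a$. With probability $1/\ell$ we have $j\equiv i\pmod\ell$. In this event, let $T'\subseteq T\cap U_a$ be the solution right after $C_i$ is scanned. Since $2^\ell\geq 2k$,
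\[
|T'\setminus C_i|\leq\sum_{t\geq1}2^{i-t\ell}\leq\frac{2^i}{2k-1}\enspace.
\]
Lemma~\ref{lem:FH} now gives
\[
|T'|=|C_i|-|C_i\setminus T'|+|T'\setminus C_i|\geq 2^i-(k-1)\cdot|T'\setminus C_i|\geq 2^{i-1}\geq\frac{|S_a|}{4}\enspace.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Reduction~\ref{red:summary}]
For $v\in\cN$, the summary has an index $a$ with $U_a\subseteq E_v$ and $|S_a|\geq\rank(E_v)/\alpha$. The ratios follow from Lemma~\ref{lem:merge} and Observation~\ref{obs:levels}. The space bound holds because $|T|\leq\rho$ and $\sum_i|C_i|\leq2\rho$.
\end{proof}

\section{Algorithm}\label{sec:algorithm}

In this section we prove Theorem~\ref{thm:summary} by constructing a $9k$-summary in $O(\rho)$ space. Together with Reduction~\ref{red:summary}, this gives Theorem~\ref{thm:main}.

The usual analysis of the greedy algorithm bounds the rank of a set by exhibiting one small solution that rejects all its other elements. In our algorithm, the solution responsible for a level set is replaced many times, so different elements are rejected by different solutions. We begin by showing that one can pay for a whole family of solutions while counting their common beginnings only once.

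From now on, solutions are \emph{sequences} of distinct elements, and $X+u$ is obtained by appending $u$ to $X$. A \emph{certificate} for a set $E$ is a non-empty family $\cF$ of independent sequences, closed under taking prefixes, such that every $u\in E$ has some $X\in\cF$ with $u\in X$ or $X+u\notin\cI$. The \emph{size} of $\cF$ is the number of its non-empty members. A certificate for $E$ is also a certificate for every subset of $E$.

\begin{lemma}\label{lem:certificate}
If $E$ has a certificate of size $N$, then $\rank(E)\leq kN$.
\end{lemma}
\begin{proof}
Start with an independent set $A\subseteq E$ of size $\rank(E)$, and process the members of the certificate in order of increasing length. We shrink $A$ so that every processed $X$ satisfies $X\cap A=\varnothing$ and $X\cup A\in\cI$. This holds for the empty sequence, and once it holds for $X$, it survives further shrinking.

Consider a member $X+x$, whose prefix $X$ has already been processed. If $x\in A$, remove $x$ from $A$. Otherwise, apply extendibility to $X\subseteq X\cup A$ and $x$. This gives $Y\subseteq A$ with $|Y|\leq k$ and $(X+x)\cup(A\setminus Y)\in\cI$, and we remove $Y$ from $A$.

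In total, at most $kN$ elements are removed. An element $u$ remaining in $A$ would satisfy $u\notin X$ and $X+u\in\cI$ for all members $X$, contrary to the definition of a certificate. So $A$ ends up empty.
\end{proof}

Our algorithm maintains a collection of \emph{runs} of the unweighted greedy algorithm. A run $a$ has a \emph{threshold} $\tau_a$ and a solution $S_a$, and it is offered every element above $\tau_a$ that arrives after its creation. It cannot be offered the elements that have already passed. Instead, it starts from a copy of the solution of the run with the next higher threshold, which becomes its \emph{parent}. The copied sequence is called the \emph{stem} of $a$ and is denoted by $B_a$. It never changes, and is always a prefix of $S_a$. We write
\[
b_a=|B_a|,\qquad s_a=|S_a|,\qquad g_a=s_a-b_a,\qquad \lo(a)=b_a+\frac{g_a}{3},\qquad\hi(a)=s_a-\frac{g_a}{3}\enspace.
\]
Thus $g_a$ is the \emph{gain} of $a$, and $(\lo(a),\hi(a))$ is the middle third of the range of sizes through which $a$ has grown.

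The runs form a tree, whose root has threshold $\infty$ and an empty solution. We denote the current parent of $a$ by $\pi(a)$, and we do not count a run as its own ancestor. The runs are also kept in a list sorted by threshold, and we write $a<c$ if $\tau_a\prec\tau_c$. The words \emph{adjacent}, \emph{predecessor} and \emph{successor} refer to this list. For $v\in\cN$, let $r(v)$ be the first run whose threshold is at least $v$. This is the run responsible for $E_v$.

\begin{definition}
A non-root run $a$ \emph{sees} a run $c$ if $a<c\leq\pi(a)$, or if $c$ is an ancestor of $a$.
\end{definition}

Algorithm~\ref{alg:tree} keeps the space small through two operations. \emph{Pruning} deletes the runs between $a$ and a run $c$ that it sees, unless the middle third of $a$ lies entirely above that of $c$. The affected level sets take their new solution from $c$ and, in the analysis, their new certificate from $a$. \emph{Trimming} shortens a leaf that has gained much more than its predecessor. When neither operation applies, the middle thirds turn out to be essentially disjoint, and hence the total gain is $O(\rho)$.

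\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textbf{Tree of Greedies}}\label{alg:tree}
Create the root, with threshold $\infty$ and with an empty stem and solution.\;
\For{each arriving element $u$}{
Let $p\gets r(u)$.\;
\lFor{every run $a<p$ with $S_a+u\in\cI$}{$S_a\gets S_a+u$.}
\If{$S_p+u\in\cI$}{
Create a child $a$ of $p$ with $\tau_a\gets u$, $B_a\gets S_p$ and $S_a\gets S_p+u$.\;}
\While{one of the following operations applies}{
\textbf{Prune $(a,c)$:} if $a$ sees $c$, they are not adjacent, and $\lo(a)<\hi(c)$, delete all runs strictly between them. A surviving run that loses its parent becomes a child of its nearest surviving ancestor.\;
\textbf{Trim $c$:} if $c$ is a leaf with predecessor $a$ and $g_c>2g_a$, replace $S_c$ by its prefix of length $b_c+2g_a$.\;}
}
\Return{the list of pairs $(\tau_a,S_a)$.}
\end{algorithm}

The algorithm uses the weights only to locate $u$ among the thresholds, so it is ordinal. By induction, each $S_a$ is an independent subset of $E_{\tau_a}$, and each non-root run has $g_a\geq1$. An arrival increases $\sum_ag_a$ by at most the number of runs, and each pruning or trimming decreases it. The running time is therefore polynomial.

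The analysis needs to know how much the solutions of related runs have in common. For sequences $X$ and $Y$, let $d(X,Y)$ be the number of prefixes of $Y$ that are not prefixes of $X$. We say that $Y$ is \emph{cheap} for a run $e$ if
\[
d(B_e,Y)\leq3\,(|Y|-b_e)\enspace.
\]
If $Y$ is cheap for $e$, then $|Y|\geq b_e$, and every extension of $Y$ is cheap for $e$ as well.

\begin{lemma}\label{lem:structure}
Algorithm~\ref{alg:tree} maintains the following invariants.
\begin{enumerate}
\item[(a)] A run and its descendants form an interval of the list, which ends at that run.
\item[(b)] If $c$ is an ancestor of $a$, then $B_c$ is a prefix of $B_a$.
\item[(c)] For every non-root run $e$, the sequence $S_{\pi(e)}$ is cheap for $e$, and so is $B_c$ for every run $c$ with $e<c<\pi(e)$.
\end{enumerate}
Moreover, whenever a pair $(a,c)$ is pruned, $S_c$ is cheap for $a$.
\end{lemma}
\begin{proof}
We first derive the last statement from the invariants. Suppose that $(a,c)$ is about to be pruned. If $c\leq\pi(a)$, the statement follows from (c). Otherwise $c$ is an ancestor of $a$. For every descendant $e$ of $c$ with $b_e\leq b_a$, invariant (b) gives
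\begin{equation}\label{eq:cheap}
d(B_e,S_c)\leq g_c=3(s_c-\hi(c))\leq3(s_c-\lo(a))\leq3(s_c-b_e)\enspace,
\end{equation}
and we may take $e=a$.

We now verify the invariants, which hold initially. Appending elements to solutions preserves them. So does trimming, which changes neither a stem nor the solution of a parent.

Suppose a child $a$ of $p$ is created. It is placed immediately before $p$, which preserves (a), and its stem $S_p$ extends $B_p$, which preserves (b). Invariant (c) holds for $e=a$ because $S_p=B_a$. For an older run $e$ with $e<a<\pi(e)$, we have $e<p\leq\pi(e)$. Hence $S_p$, which equals $B_a$, is already cheap for $e$.

Finally, suppose $(a,c)$ is pruned. The ancestor relation among the survivors does not change, so (a) and (b) are preserved. Invariant (c) has to be checked only for a survivor $e$ whose parent is deleted. Before the pruning, such a run satisfies $e\leq a<\pi(e)<c$. By (a), $\pi(e)$ is an ancestor of $a$, and so $\pi(a)<c$. Since $a$ sees $c$, the run $c$ must be an ancestor of $a$, and therefore also of $\pi(e)$ and of $e$. All ancestors of $e$ that precede $c$ are deleted, so $c$ becomes the parent of $e$. The surviving runs between $e$ and $c$ are at most $a$, so they were between $e$ and its old parent, and their stems are cheap for $e$. In particular $b_e\leq b_a$, and~\eqref{eq:cheap} shows that $S_c$ is cheap for $e$.
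\end{proof}

We can now analyze the space complexity. Call the state \emph{stable} if neither pruning nor trimming applies, and let $\sigma=\max_as_a\leq\rho$.

\begin{lemma}\label{lem:gain}
In a stable state, $\sum_ag_a\leq24\sigma$.
\end{lemma}
\begin{proof}
Since no pruning applies,
\begin{equation}\label{eq:stable}
\lo(a)\geq\hi(c)\quad\text{whenever $a$ sees $c$ and they are not adjacent.}
\end{equation}
We set aside two kinds of runs, to deal with adjacent pairs. A run $a$ is of the \emph{first kind} if its successor is $\pi(a)$ and $\lo(a)<\lo(\pi(a))$. A run is of the \emph{second kind} if it is a leaf and has a predecessor that is not a leaf. Non-root runs of neither kind are called \emph{major}.

Let $a$ be of the first kind, and let $p=\pi(a)$. Since $b_a\geq b_p$ and $\lo(a)<\lo(p)$, we have $g_a<g_p$. In particular, $p$ is not the root. It is not a leaf, so it is not of the second kind. It is not of the first kind either, since otherwise $\lo(a)<\lo(p)<\lo(\pi(p))\leq\hi(\pi(p))$, contrary to~\eqref{eq:stable}. So $p$ is major.

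Let $c$ be of the second kind, with predecessor $e$. Since no trimming applies, $g_c\leq2g_e$. The run $e$ is not a leaf, and its successor is a leaf and thus is not its parent. So $e$ is major.

Charge each run that was set aside to the major run just found for it. A major run $e$ is charged at most $g_e$ by its predecessor and at most $2g_e$ by its successor. It thus suffices to show that the major runs have total gain at most $6\sigma$.

We claim that $\lo(a)\geq\hi(c)$ for \emph{all} non-adjacent major runs $a<c$. By~\eqref{eq:stable}, we may assume that $a$ does not see $c$, that is, $\pi(a)<c$ and $c$ is not an ancestor of $a$. Let $e$ be the last ancestor of $a$ that precedes $c$. Then $e<c<\pi(e)$, so $e$ sees $c$.

The runs $e$ and $c$ are not adjacent. Indeed, by Lemma~\ref{lem:structure}(a), the predecessor of a non-leaf is one of its children. If $e$ were the predecessor of $c$, then $c\neq\pi(e)$ would be a leaf, and hence of the second kind. Thus~\eqref{eq:stable} gives $\lo(e)\geq\hi(c)$.

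It remains to see that $\lo(a)\geq\lo(e)$. If $a$ and $e$ are not adjacent, this follows from~\eqref{eq:stable}. If they are adjacent, then $e=\pi(a)$, and it holds because $a$ is not of the first kind. This proves the claim.

By the claim, the major runs in even positions of the list have pairwise disjoint middle thirds, all contained in $[0,\sigma]$. Their total gain is therefore at most $3\sigma$. The same holds for the odd positions.
\end{proof}

\begin{lemma}\label{lem:space}
Algorithm~\ref{alg:tree} can be implemented so that a stable state occupies $O(1+\sigma)$ space, and the whole execution uses $O(\rho)$ space.
\end{lemma}
\begin{proof}
We store the solutions in a trie, with one node for each distinct non-empty prefix of a solution. Beyond the trie, each run takes $O(1)$ space, and there are at most $1+\sum_ag_a$ runs.

To count the nodes, insert the solutions into an empty trie, parents before children and siblings in list order. A run $c$ adds at most $g_c$ nodes beyond its stem. For the stems, consider a run $p$ with children $c_1<\dotsb<c_t$. By Lemma~\ref{lem:structure}(b), the stem of $c_1$ adds at most $b_{c_1}-b_p$ nodes. By Lemma~\ref{lem:structure}(c), the stem of $c_{i+1}$ adds at most $3(b_{c_{i+1}}-b_{c_i})$ nodes, and $b_{c_t}\leq s_p$. These bounds sum to at most $3g_p$. The trie therefore has at most $4\sum_ag_a$ nodes, which is at most $96\sigma$ in a stable state.

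An arrival adds at most one run and at most one node per run, and pruning and trimming add nothing. So the intermediate states are larger by at most a constant factor.
\end{proof}

We turn to the quality of the summary. In the next lemma, $E_v$ contains only the elements that have arrived so far, but $v$ ranges over all of $\cN$, including the elements still to come.

\begin{lemma}\label{lem:invariants}
The following hold before every test of the while loop of Algorithm~\ref{alg:tree}.
\begin{enumerate}
\item[(i)] For every $v\in\cN$, the set $E_v$ has a certificate that contains $S_{r(v)}$ and has size at most $9s_{r(v)}$.
\item[(ii)] For every non-root run $a$, the set $E_{\tau_a}$ has a certificate that contains $S_a$ and has size at most $9b_a+2g_a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Before the first arrival, the family containing only the empty sequence serves for every $v$. We show that each operation preserves both statements.

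\emph{Arrival of $u$.} For $v\succ u$, none of $E_v$, $r(v)$ and $S_{r(v)}$ changes. For $v\preceq u$, let $S$ be the value of $S_{r(v)}$ before the arrival. If $S+u\notin\cI$, then $S_{r(v)}$ does not change, and the old certificate also handles $u$. Otherwise $S_{r(v)}$ becomes $S+u$, either because the run $r(v)<p$ appends $u$, or because $r(v)$ changes from $p$ to the new run. We then add $S+u$ to the certificate, which increases its size by at most $1$ and the permitted size by $9$. This proves (i), and the same argument proves (ii) for the old runs. For a new run $a$, the certificate just built for $v=u$ has size at most $9s_p+1=9b_a+g_a$.

\emph{Pruning of $(a,c)$.} The only change is that $r(v)$ becomes $c$ for certain elements $v\succ\tau_a$. Take the certificate that (ii) provides for $a$, and add all prefixes of $S_c$. The result is a certificate for each affected $E_v\subseteq E_{\tau_a}$. Since $S_c$ is cheap for $a$ by Lemma~\ref{lem:structure}, at most $3(s_c-b_a)$ sequences are added. Moreover, $\lo(a)<\hi(c)\leq s_c$ implies $g_a\leq3(s_c-b_a)$. The size is therefore at most
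\[
9b_a+2g_a+3(s_c-b_a)\leq9b_a+9(s_c-b_a)=9s_c\enspace.
\]

\emph{Trimming of $c$.} Let $a$ be the predecessor of $c$. As $c$ is a leaf, we have $a<c<\pi(a)$, and so $B_c$ is cheap for $a$. Let $S_c$ and $g_c=2g_a$ denote the values after the trimming. Again take the certificate that (ii) provides for $a$, and add all prefixes of $S_c$. Since $b_c\geq b_a$, its size is at most
\[
9b_a+2g_a+3(b_c-b_a)+g_c\leq9b_c+2g_c\leq9s_c\enspace.
\]
It is a certificate for every $E_v$ with $v\succ\tau_a$. This restores (ii) for $c$, and (i) for every $v$ with $r(v)=c$. Nothing else is affected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:summary}]
Lemmata~\ref{lem:certificate} and~\ref{lem:invariants} give $\rank(E_v)\leq9k\cdot|S_{r(v)}|$ for every $v\in\cN$. Hence Algorithm~\ref{alg:tree} outputs a $9k$-summary, and Lemma~\ref{lem:space} bounds its space.
\end{proof}

\section{Lower Bound for Deterministic Algorithms}\label{sec:lower}

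In this section we prove Theorem~\ref{thm:lower}. A deterministic ordinal algorithm must output the heaviest element, because that element might carry almost all the weight. We let it arrive last and conflict with everything that the algorithm has kept. Meanwhile, we hide a large independent set among the earlier elements. The hidden elements receive a discount when taken together, as in~\cite{FHK17}, and a single one looks like an ordinary element, as in~\cite{HKMY20,FNSZ22}.

Let the stream be $u_1,\dotsc,u_n$, with strictly increasing weights, and let $z=u_n$. For a set $H\subseteq\cN\setminus\{z\}$, let $J=\cN\setminus(H+z)$ and define
\[
f_H(S)=k\cdot|S\cap J|+|S\setminus J|+(k-1)\cdot\min\{1,|S\cap H|\}\enspace.
\]
We say that $z$ and each element of $J$ are in \emph{conflict}. Let $\cI_H$ consist of the conflict-free sets $S$ with $f_H(S)\leq k^2$.

\begin{lemma}\label{lem:hard}
For every $H$, the pair $(\cN,\cI_H)$ is a $k$-extendible system of rank at most $k^2$.
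\end{lemma}
\begin{proof}
Adding an element to a set increases $f_H$ by at least $1$ and at most $k$. Thus $\cI_H$ is closed under taking subsets, and its rank is at most $k^2$.

Let $S\subseteq T\in\cI_H$ and $u\notin T$ satisfy $S+u\in\cI_H$, and let $Y_0$ be the set of elements of $T$ in conflict with $u$. It is disjoint from $S$. It is contained in $\{z\}$ or in $T\cap J$, and so $|Y_0|\leq k$. Extend $Y_0$ to a set $Y\subseteq T\setminus S$ of size $\min\{k,|T\setminus S|\}$. If $Y=T\setminus S$, then $(T\setminus Y)+u=S+u$ is independent. Otherwise $|Y|=k$, so $(T\setminus Y)+u$ is conflict-free and its $f_H$ value is at most $f_H(T)-k+k\leq k^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $M=\lfloor n/k^2\rfloor$, run the algorithm on $(\cN,\cI_\varnothing)$, and let $T$ be its output. Step $i$ consists of the processing of $u_i$, and we include any post-processing in step $n$. The \emph{lifetime} of an element is the interval of steps at whose start it is held, beginning with the step in which it arrives.

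Each step belongs to at most $M$ lifetimes. Hence at least $n-M$ lifetimes avoid step $n$, and, being intervals, they can be partitioned into $M$ families of pairwise disjoint lifetimes. One family has at least $n/M-1\geq k^2-k+1$ members. Let $H$ consist of exactly $k^2-k+1$ of the corresponding elements. Then $f_H(H)=k^2$, so $H\in\cI_H$.

Every set queried in this execution either avoids $H$, or contains exactly one element of $H$ and does not contain $z$. The systems $\cI_\varnothing$ and $\cI_H$ agree on all such sets, since in the second case $f_H(S)=k|S|=f_\varnothing(S)$. The algorithm therefore behaves identically on $(\cN,\cI_H)$, and outputs $T$ for every strictly increasing weight function.

If $z\notin T$, letting $w(z)$ grow makes the ratio unbounded. If $z\in T$, then $T=\{z\}$, because $T\in\cI_\varnothing$. With $w(u_i)=1+i\delta$, the ratio on $(\cN,\cI_H)$ is then at least $|H|/(1+n\delta)$, which tends to $k^2-k+1$ as $\delta\to0$.
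\end{proof}

\section{Conclusion}

We have shown that the $O(k\log k)$ semi-streaming guarantee for $k$-extendible systems needs only the order of the weights and linear space. We have also shown that the optimal ratio becomes $\Theta(k^2)$ when both randomness and numerical weights are unavailable.

Our results leave general $k$-set systems open. The merging step of~\cite{CS14} works for them, but Lemma~\ref{lem:certificate} relies on extendibility, and we do not know whether they admit an ordinal semi-streaming algorithm whose ratio depends only on $k$. It would also be interesting to find the best constant in Theorem~\ref{thm:summary}, and to see which other smooth histogram algorithms can be carried over to arbitrary expiration times by a tree of runs.

\appendix
\section{Algorithm for Streams with Expiration Times}\label{app:expire}

In this appendix we prove Corollary~\ref{cor:expire}. Every element now arrives with an expiration time that is later than its arrival, and it is \emph{active} from its arrival until that time.

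\begin{proof}[Proof of Corollary~\ref{cor:expire}]
Run Algorithm~\ref{alg:tree} with the expiration times as weights. Before handling an arrival or a query, delete every run whose threshold has expired, and answer a query with the solution of the first remaining run.

The deleted runs form a prefix of the list. Hence no survivor loses its parent, and Lemma~\ref{lem:structure} continues to hold. A survivor that becomes a leaf has lost its predecessor and is now first in the list, so the state remains stable. All remaining solutions consist of active elements. Thus $\sigma\leq\rho_t$, and Lemma~\ref{lem:space} gives the space bound.

The deletion affects neither part (ii) of Lemma~\ref{lem:invariants} for the survivors, nor part (i) for any $v$ whose expiration time is still in the future. The proof of that lemma goes through when (i) is restricted to such $v$, because (ii) relies on (i) only for the arriving element. If there are active elements, let $v$ be the $\prec$-least one. Then $E_v$ is the set of active elements and $r(v)$ is the first run, so Lemma~\ref{lem:certificate} gives the ratio $9k$.

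For the weighted version, let $L_i$ be the set of active elements of weight at least $2^i$. For each $0\leq i\leq\lfloor\log_2W\rfloor$, run a copy of the above algorithm on the elements of weight at least $2^i$. At a query, the copies provide independent sets $D_i\subseteq L_i$ with $|D_i|\geq\rank(L_i)/(9k)$. Since $L_0\supseteq L_1\supseteq\dotsb$, Lemma~\ref{lem:merge} shows that Algorithm~\ref{alg:merge}, applied to $D_0,D_1,\dotsc$, returns a set $T$ with $\bE|T\cap L_i|\geq\rank(L_i)/(36k\ell)$ for all $i$. By Observation~\ref{obs:levels}, applied to the weights rounded down to powers of $2$, this is a $72k\ell$-approximation in expectation. The weights are visible here, so we can try all $\ell$ values of $j$ and return the heaviest result.
\end{proof}

\end{document}
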